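\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}
\title{Tariffs for Electricity Demand Response:\\ When is Truth Telling Compatible with Efficiency?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A transmission system operator (TSO) signals renewable generation, whose law has interval support, to a price-anticipating consumer. The unit price is a function of the gap between consumption and generation. We ask whether such a tariff can make both the consumer efficient and the TSO truthful. For smooth concave utilities and convex costs, this requires a price that falls as scarcity grows, and for quadratic utility we determine exactly when such a tariff exists. Nondecreasing tariffs with a given floor that induce truth telling stay bounded away from the first best. Yet if the prior density is bounded below, a two-level tariff with scarcity surcharge $K$ loses only $O(1/K)$, because the TSO garbles its information. This rate is optimal among nondecreasing tariffs with the same floor and cap.
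\end{abstract}

\begin{keyword}
Bayesian persuasion, demand response, tariff design, scarcity pricing
\end{keyword}
\end{frontmatter}

\section{Introduction}

As wind and solar generation expand, system operators increasingly send alerts about the state of the grid and leave consumers to react. The tariff then has two roles. It determines how an informed consumer behaves, and it determines whether the operator wants the consumer to be informed.

A\"{\i}d, Kowli and Kulkarni \cite{AKK} studied the second role in a linear-quadratic persuasion model. They proved that the TSO reveals generation under marginal cost pricing and conceals it under sufficiently steep affine tariffs. Their consumer, however, anticipates its own effect on the price, and therefore consumes too little under marginal cost pricing. A regulator would want to correct the tariff. We ask whether truth telling survives the correction.

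\subsection{Main contributions}

We allow general concave utilities, convex costs and possibly discontinuous tariffs. Generation has a prior with interval support, and there is one consumer until Section~\ref{s:many}.

Our first finding is that no nondecreasing tariff attains the first best. If an increasing tariff makes the efficient consumption best for the consumer, it makes that consumption locally \emph{worst} for the TSO, which then gains by confusing the consumer. The first best requires a price that decreases with scarcity and never falls below the peak marginal cost. For quadratic utility, one explicit inequality decides whether such a tariff exists (Proposition~\ref{p:first}).

Our second finding is that a regulator confined to nondecreasing tariffs should give up truth telling. Given a price floor, truthful equilibria have a welfare loss bounded away from zero. In contrast, if the prior density is bounded below, a suitable base price with a scarcity surcharge $K$ loses $O(1/K)$, and this order is optimal (Propositions~\ref{p:peak} and~\ref{p:lower}). In the linear-quadratic model with a uniform prior of small half-width $\Delta$, the least truthful loss is of exact order $\Delta^4$, against $O(\Delta^4/K)$ with the surcharge (Proposition~\ref{p:rate}).

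Finally, competition can remove the conflict. With identical consumers in the linear-quadratic model, we find exactly when a nondecreasing affine tariff attains the first best. It takes at least three consumers.

\subsection{Related works}

The closest work is \cite{AKK}, which treats affine tariffs with a fixed intercept and leaves the regulator's choice of tariff open. Within Bayesian persuasion \cite{KG}, conditions for full disclosure under given smooth payoffs appear in \cite{CS,KCW}. We borrow the idea of pooling two states from \cite{KCW}. Here the payoffs are designed and need not be smooth or single-peaked, and the bounds must hold uniformly over tariffs.

Munif et al.\ \cite{Munif} also choose a tariff to improve communication, but their messages go from consumers to a welfare-maximising aggregator. In \cite{DNPW} the sender itself chooses the payments. Monopsony behaviour of large electricity loads is studied numerically in \cite{BDA}.

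Our scarcity tariff draws on three known ideas: rare large penalties \cite{Mirrlees}, making a regulated firm the residual claimant \cite{LM}, and beliefs that leave a decision maker indifferent over a range of actions \cite{BBM}. Here the tariff supplies only the penalty, and the TSO makes itself nearly the residual claimant through its signals.

\section{Model}

\subsection{Single consumer}

Generation $q$ has a prior $\PP^0$ with support $Q=[q_-,q_+]$, where $q_-<q_+$. Consuming $y\ge0$ gives utility $B(y)$, where $B$ is $C^2$, $B(0)=0$ and $B''\le-c<0$. Put $\alpha:=B'(0)$. The TSO covers the mismatch $x=y-q$ at cost $f(x)$, where $f$ is $C^2$ and $f''>0$. The \emph{linear-quadratic model} is
\[
B(y)=\alpha y-\tfrac12cy^2,\qquad f(x)=kx+\tfrac12\beta x^2 .
\]
It is the model of \cite{AKK}, with $\alpha=u+cy_0$ in their notation and with negative consumption excluded.

A \emph{tariff} is a lower semicontinuous function $p:\R\to\R$ that is locally bounded and bounded below. Only its values on $[-q_+,\infty)$ matter, so nondecreasing affine rules are covered. The payoffs of the consumer and the TSO are
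\[
U(y,q)=B(y)-y\,p(y-q),\qquad V(y,q)=y\,p(y-q)-f(y-q),
\]
and welfare is $W=U+V=B(y)-f(y-q)$.

We assume $\alpha>f'(-q_-)$. Welfare is then maximised at the solution $y^*(q)>0$ of $B'(y)=f'(y-q)$, which is $C^1$ with slope in $(0,1)$. The efficient mismatch $x^*(q)=y^*(q)-q$ is decreasing. Write
\[
y_\pm=y^*(q_\pm),\qquad x_\pm=x^*(q_\mp),\qquad X=[x_-,x_+].
\]
For $x\le x_+$ define $\eta(x)$ by $B'(\eta(x))=f'(x)$. This function is positive, decreasing and $C^1$, and $\eta(x^*(q))=y^*(q)$. We also use
\[
G(x):=\exp\int_{x_-}^x\frac{dz}{\eta(z)},\qquad \sigma(y):=B(y)-yB'(y).
\]
Note that $\sigma$ is strictly increasing and $\sigma(0)=0$.

\begin{remark}[Marginal cost pricing]
In the linear-quadratic model with $p=f'$, an informed consumer chooses $(\alpha-k+\beta q)/(c+2\beta)$, whereas $y^*(q)=(\alpha-k+\beta q)/(c+\beta)$. The efficiency of marginal cost pricing invoked in \cite{AKK} thus holds for a price taker, but not for the consumer modelled there. This does not affect their truth-telling propositions.
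\end{remark}

\begin{remark}[Form of the contract]
Our results concern bills of the form $y\,p(y-q)$, as in \cite{AKK}. With unrestricted bills, charging $f(y-q)$ would make the consumer efficient and the TSO indifferent.
\end{remark}

\subsection{Equilibrium}

For a belief $\mu$ on $Q$, write $U(y,\mu)$ and $V(y,\mu)$ for expected payoffs. The function $U$ is jointly upper semicontinuous, vanishes at $y=0$, and is negative for large $y$ uniformly in $\mu$. So best responses exist, are uniformly bounded, and admit a Borel selection.

The TSO commits to a signalling policy. An \emph{outcome} is a random pair $(\mu,y)$ such that $\E[\mu]=\PP^0$ and $y$ is a best response to $\mu$. Given the pair, $q$ has law $\mu$. An \emph{equilibrium} is an outcome maximising $\E[V]$, so ties are resolved for the sender as in \cite{KG}. An outcome is \emph{truthful} if $\mu=\delta_q$ almost surely. Its \emph{loss} is
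\begin{equation}\label{e:loss}
L:=\E\big[W(y^*(q),q)-W(y,q)\big]\ \ge\ \tfrac c2\,\E\big[(y-y^*(q))^2\big].
\end{equation}
A tariff \emph{attains the first best} if it has an equilibrium with $L=0$.

\begin{lemma}\label{l:merge}
\begin{enumerate}[\upshape(i)]
\item Every nondecreasing tariff has an equilibrium.
\item Under any tariff, let $(\mu_1,y_1)$ and $(\mu_2,y_2)$ be independent copies of an equilibrium, and let $\bar\mu=(\mu_1+\mu_2)/2$. Almost surely, some best response $z$ to $\bar\mu$ satisfies
\begin{equation}\label{e:merge}
V(z,\mu_1)+V(z,\mu_2)\le V(y_1,\mu_1)+V(y_2,\mu_2).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The value $\hat U(\mu)=\max_yU(y,\mu)$ is nonnegative and upper semicontinuous. If $\mu_n\to\mu$ weakly and $y'<y$, monotonicity gives $\limsup\int p(y'-q)\,d\mu_n\le\int p(y-q)\,d\mu$. Letting $y'\uparrow y$ shows that $\hat U$ is lower semicontinuous too. Hence the best-response graph is compact, and $V=W-\hat U$ is continuous on it. The laws of outcomes thus form a compact set on which $\E[V]$ is continuous.

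(ii) Let $z$ be a Borel best response to $\bar\mu$. The event on which \eqref{e:merge} fails is symmetric in the two copies. Use $(\bar\mu,z)$ on this event and $(\mu_1,y_1)$ off it. By symmetry this is an outcome, and it is strictly better for the TSO unless the event is null.
\end{proof}

Let $S(q):=\max_yU(y,q)$. If $S$ is differentiable at an interior point $q$, every best response $y$ to $\delta_q$ satisfies
\begin{equation}\label{e:env}
S(q)=y\,S'(q)+\sigma(y).
\end{equation}
This is clear for $y=0$. For $y>0$, the function $t\mapsto S(q+t)-U(y+t,q+t)$ is minimal at $0$, and the mismatch does not depend on $t$. So $S'(q)=B'(y)-p(y-q)$, which gives \eqref{e:env}.

\section{Results}

\subsection{When is the first best attainable?}

Call a tariff \emph{efficient} if $y^*(q)$ is a best response to $\delta_q$ for a dense set of $q\in Q$.

\begin{lemma}\label{l:ode}
If $p$ is efficient, then $y^*(q)$ is a best response to $\delta_q$ for every $q\in Q$, and the restriction of $p$ to $X$ is a $C^2$ solution of
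\begin{equation}\label{e:ode}
p+\eta\,p'=f'.
\end{equation}
\end{lemma}

\begin{proof}
Let $D$ be the dense set and $g=(f'-p)/\eta$, which is bounded on $X$. Take $x\in x^*(D)$ and $x+h\in X$ with $|h|\le y_-/2$. Comparing the consumptions $\eta=\eta(x)$ and $\eta+h$ gives
\[
(\eta+h)\big(p(x+h)-p(x)\big)\ge B(\eta+h)-B(\eta)-h\,p(x).
\]
Hence, for a constant $C$,
\begin{equation}\label{e:sub}
p(x+h)-p(x)\ge h\,g(x)-Ch^2 .
\end{equation}
So $p$ is Lipschitz on $x^*(D)$. Its continuous extension to $X$ is at most $p$ by \eqref{e:sub} and at least $p$ by lower semicontinuity. Thus $p$ is continuous on $X$.

For $q\in Q$, take $q_n\to q$ in $D$. The number $U(y^*(q_n),q_n)$ is at least $0$ and, for $y>0$ and large $n$, at least $U(y+q_n-q,q_n)$. Passing to the limit shows that $y^*(q)$ is a best response. So \eqref{e:sub} holds throughout $X$. Applying it at $x$ and at $x+h$ gives $p'=g$, and $g$ is then $C^1$.
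\end{proof}

Direct differentiation shows that, wherever $p$ solves \eqref{e:ode},
\begin{align}
(G\eta p')'&=Gf''>0,\label{e:mono}\\
\partial_yV(y,q)&=p'(x)\,\big(y-\eta(x)\big),\qquad x=y-q.\label{e:key}
\end{align}
The factor $y-\eta(y-q)$ vanishes at $y^*(q)$ and has slope at least $1$ in $y$. Therefore $y^*(q)$ is a local minimum of the TSO's payoff where $p'>0$, and a local maximum where $p'<0$.

\begin{lemma}\label{l:pool}
Let $p$ be efficient, and let $p'(x^*(q_0))>0$ at an interior point $q_0$. There is an open interval $I\ni q_0$ with the following property. For distinct $q_1,q_2\in I$, every best response $z$ to $(\delta_{q_1}+\delta_{q_2})/2$ has $z-q_1,z-q_2\in\operatorname{int}X$ and
\[
V(z,q_1)+V(z,q_2)>V(y^*(q_1),q_1)+V(y^*(q_2),q_2).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l:ode}, $S'(q_0)=y^*(q_0)\,p'(x^*(q_0))>0$. The right side of \eqref{e:env} is then strictly increasing in $y$, so $y^*(q_0)$ is the only best response to $\delta_{q_0}$.

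As $q_1,q_2\to q_0$, the pooled payoff from consuming $y^*(q_0)$ tends to $S(q_0)$. By upper semicontinuity, every limit point of $z$ is a best response to $\delta_{q_0}$, so $z\to y^*(q_0)$. For small $I$, the points $z-q_i$ and $x^*(q_i)$ thus lie in an open subinterval of $X$ on which $p'>0$. By \eqref{e:key}, $V(z,q_i)\ge V(y^*(q_i),q_i)$, with equality only if $z=y^*(q_i)$. Equality cannot hold for both $i$.
\end{proof}

\begin{proposition}\label{p:first}
\begin{enumerate}[\upshape(i)]
\item A tariff that attains the first best is strictly decreasing on $X$ and is at least $f'(x_+)$ there.
\item If $B(y)=\alpha y-\frac12cy^2$, such a tariff exists if and only if
\begin{equation}\label{e:crit}
\int_{x_-}^{x_+}G(x)f''(x)\,dx\le\tfrac12c\,y_+ .
\end{equation}
It can then be chosen so that $y^*(q)$ uniquely maximises $V(\cdot,q)$ for every $q$. In particular, truth telling needs no commitment.
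\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $L=0$, then $y=y^*(q)$ almost surely. Since $y^*$ is injective, the equilibrium is truthful, and so $p$ is efficient. Suppose $p'>0$ somewhere on $X$, hence at an interior point. Two independent draws of $q$ are distinct and lie in the interval $I$ of Lemma~\ref{l:pool} with positive probability. This contradicts \eqref{e:merge}.

Thus $p'\le0$ on $X$, and \eqref{e:mono} gives $p'<0$ on $[x_-,x_+)$. By \eqref{e:ode}, $p(x_+)\ge f'(x_+)$.

(ii) For quadratic $B$, any solution of \eqref{e:ode} satisfies
\begin{equation}\label{e:quad}
\begin{aligned}
\partial_yU&=\big(c+p'(x)\big)\big(\eta(x)-y\big),\\
U(y^*(q),q)&=y^*(q)^2\big(\tfrac c2+p'(x^*(q))\big).
\end{aligned}
\end{equation}
Suppose $p$ attains the first best. The consumer can secure $0$, so $p'(x_-)\ge-c/2$. By \eqref{e:mono} and (i),
\[
\int_XGf''=G(x_+)\,y_-\,p'(x_+)-y_+\,p'(x_-)\le\tfrac12cy_+ .
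\]

Conversely, assume \eqref{e:crit}. Let $p=f'(x_+)$ on $[x_+,\infty)$, and continue $p$ to the left as a solution of \eqref{e:ode}. Then $G\eta p'(x)=-\int_x^{x_+}Gf''<0$ for $x<x_+$. For $x>x_+$ we have $\partial_yV=f'(x_+)-f'(x)<0$. Together with \eqref{e:key}, this shows that $y^*(q)$ uniquely maximises $V(\cdot,q)$.

It remains to show that $y^*(q)$ is a best response to $\delta_q$. The function $U(y^*(q),q)$ has derivative $y^*p'(x^*)\le0$ and is nonnegative at $q_+$ by \eqref{e:crit}. So it is nonnegative on $Q$, and $c+p'>0$ on $X$ by \eqref{e:quad}. Since $c\eta'=-f''$, we have $(G\eta(c+p'))'=cG>0$. Hence $c+p'$ changes sign at most once, to the left of $X$.

For $x>x_+$ we have $\partial_yU=c(y_--y)<0$. By \eqref{e:quad}, $U(\cdot,q)$ therefore may first decrease, then increases up to $y^*(q)$, and then decreases. As $U(0,q)=0$, its maximum is attained at $y^*(q)$.
\end{proof}

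\begin{remark}[Range of consumption]
Since $G>1$ on $(x_-,x_+]$ and $\int_Xf''=c(y_+-y_-)$, condition \eqref{e:crit} forces $y_+<2y_-$ whatever the cost. In the linear-quadratic model $G=(y_+/\eta)^{c/\beta}$, and \eqref{e:crit} reads
\[
\frac{y_+}{y_-}\le\Big(\frac{c+\beta}{2\beta}\Big)^{\beta/(c-\beta)},
\]
with right side $\sqrt e$ when $c=\beta$.
\end{remark}

\begin{remark}[The worst policy]
In the linear-quadratic model with $c>\beta$, there is an efficient affine tariff, of slope $\beta c/(c-\beta)$. For it, \eqref{e:key} holds for all $x$, with $\eta=(\alpha-f')/c$. Truth telling is then the TSO's worst policy.
\end{remark}

\subsection{Deviation from truth telling}

A regulator may well insist that the price should not fall with scarcity. We show that the first best can still be approached, even when \eqref{e:crit} fails. Define
\[
\phi(y):=\frac{B(y)-\sigma(y_+)}{y},\qquad\text{so that}\qquad \phi'(y)=\frac{\sigma(y_+)-\sigma(y)}{y^2}.
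\]
Thus $\phi$ increases up to $y_+$ and decreases afterwards. Put
\[
A:=\phi(y_+)-\phi(y_-),\qquad \Gamma:=\max_{q,\tilde q\in Q}\big[W(y^*(q),q)-W(y^*(\tilde q),q)\big].
\]
The \emph{scarcity tariff} with surcharge $K$ is
\[
p_K(x):=\phi(y_-)+K\,\mathbf 1\{x>x_+\}.
\]
Its base price equals $f'(x_-)-A$, which may be negative.

\begin{proposition}\label{p:peak}
Suppose $\PP^0$ has a density at least $\omega>0$ on $Q$, and let $K\ge\phi'(y_-)/\omega$. Every equilibrium of $p_K$ has $L\le A\Gamma/K$.
\end{proposition}

\begin{proof}
Consuming $y_-$ never triggers the surcharge, because $y_--q\le x_+$. It yields $B(y_-)-y_-\phi(y_-)=\sigma(y_+)$. So $\E[U]\ge\sigma(y_+)$ in every outcome. We construct a nearly efficient outcome with equality.

Let $\nu$ be the measure with density $\phi'(q+x_+)/K$ on $[q_-,y_+-x_+]$, a proper subinterval of $Q$. As $\phi'$ decreases on $[y_-,y_+]$, we have $\nu\le\PP^0$. The mass of $\nu$ is $\varepsilon=A/K<1$. Draw $\tilde q$ from $(\PP^0-\nu)/(1-\varepsilon)$ and set
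\[
\mu=(1-\varepsilon)\,\delta_{\tilde q}+\nu .
\]
Then $\E[\mu]=\PP^0$. Under $\mu$, the expected unit price at consumption $y$ is
\[
\phi(y_-)+K\nu\big(q<y-x_+\big)+K(1-\varepsilon)\,\mathbf 1\{y>\tilde q+x_+\}.
\]
The first two terms add up to the value of $\phi$ at the point of $[y_-,y_+]$ nearest to $y$, which is at least $\phi(y)$. So $U(y,\mu)\le B(y)-y\phi(y)=\sigma(y_+)$ for $y>0$. Equality holds at $y=y^*(\tilde q)$, where the third term vanishes.

Hence $(\mu,y^*(\tilde q))$ is an outcome, with $\E[U]=\sigma(y_+)$ and loss at most $\varepsilon\Gamma$. Any equilibrium gives both players at least as much as this outcome does, so its loss is no larger.
\end{proof}

In this construction the message $\tilde q$ is false with probability $A/K$, and only when generation is low. That small risk holds the consumer to its safe payoff, so that further welfare gains accrue to the TSO. The construction uses our convention on ties. The next result shows that garbling is necessary and that the rate is optimal.

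\begin{proposition}\label{p:lower}
For every floor $p_0\in\R$ there is $\ell>0$, depending only on $B$, $f$, $\PP^0$ and $p_0$, such that the following hold for all nondecreasing tariffs $p\ge p_0$.
\begin{enumerate}[\upshape(i)]
\item Every truthful equilibrium has $L\ge\ell$.
\item If $p\le p_0+K$ with $K\ge1$, every equilibrium has $L\ge\ell/K$.
\end{enumerate}
\end{proposition}

The proof is in \ref{a:lower}. Suppose the density is bounded below and $p_0\le\phi(y_-)$. Then the least equilibrium loss among nondecreasing tariffs with values in $[p_0,p_0+K]$ is of exact order $1/K$. For large $K$, no equilibrium of $p_K$ is truthful, and each one beats every truthful equilibrium of every nondecreasing tariff above the floor.

In the linear-quadratic model we can also determine the order of the truthful loss.

\begin{proposition}\label{p:rate}
In the linear-quadratic model, let $q$ be uniform on $[\bar q-\Delta,\bar q+\Delta]$. Fix $\bar q$ with $y^*(\bar q)>0$, and fix $p_0<f'(x^*(\bar q))$. There are $C_1,C_2,C_3>0$ such that, for all small $\Delta$:
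\begin{enumerate}[\upshape(i)]
\item the infimum of $L$ over truthful equilibria of nondecreasing tariffs $p\ge p_0$ lies between $C_1\Delta^4$ and $C_2\Delta^4$;
\item for $K\ge1$, we have $p_K\ge p_0$, and every equilibrium of $p_K$ has $L\le C_3\Delta^4/K$.
\end{enumerate}
\end{proposition}

The proof is in \ref{a:rate}. The surcharge needed to beat all truthful equilibria therefore stays bounded as $\Delta\to0$. By comparison, the loss under marginal cost pricing does not even tend to zero.

\subsection{Multiple consumers}\label{s:many}

Consider $n$ identical consumers in the linear-quadratic model. They receive the same message and play a Nash equilibrium. With $Y=\sum_iy_i$, consumer $i$ gets $B(y_i)-y_i\,p(Y-q)$ and the TSO gets $Yp(Y-q)-f(Y-q)$. Efficient consumption per head is $(\alpha-k+\beta q)/(c+n\beta)$, which we assume positive on $Q$.

\begin{proposition}
Some nondecreasing affine tariff attains the first best if and only if $n(c-\beta)\ge2c$. In particular, $n\ge3$ is necessary.
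\end{proposition}

\begin{proof}
Let $p(x)=k'+bx$ with $b\ge0$, and let $\hat q$ be the posterior mean. The optimality conditions are $(c+b)y_i=(\alpha-k'+b\hat q-bY)_+$. Their unique solution is
\[
y_i=\frac{(\alpha-k'+b\hat q)_+}{c+(n+1)b}.
\]
Zero loss requires truth telling and agreement with the efficient consumption on $Q$. Matching slopes gives $b(c-\beta)=\beta c$, which needs $c>\beta$. Matching intercepts then determines $k'$.

For this tariff, $Y$ is affine in $\hat q$ with slope $\Lambda=n\beta/(c+n\beta)$. As in \cite{AKK}, we use $\E[\hat q]=\E[q]$ and $\E[q\hat q]=\E[\hat q^2]$. The TSO's expected payoff is then a constant plus $\E[\hat q^2]$ times
\[
\Lambda\Big[\big(b-\tfrac\beta2\big)\Lambda-(b-\beta)\Big]
=\frac{\Lambda\beta^2\,\big(n(c-\beta)-2c\big)}{2(c-\beta)(c+n\beta)} .
\]
By Jensen's inequality, truth telling is optimal exactly when this coefficient is nonnegative.
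\end{proof}

We do not characterise nonlinear tariffs for $n\ge2$.

\appendix

\section{Proof of Proposition~\ref{p:lower}}\label{a:lower}

If (i) or (ii) fails, there are nondecreasing tariffs $p_n\ge p_0$ and equilibria with $K_nL_n\to0$. In case (i) the equilibria are truthful and we set $K_n=1$. In case (ii), $K_n\ge1$ and $p_n\le p_0+K_n$. Write $U_n,V_n$ for the payoffs under $p_n$. By Helly's theorem we may assume that $p_n$ converges pointwise to a nondecreasing function with values in $[p_0,\infty]$. Denote its left and right limits by $p^-$ and $p^+$.

\emph{Step 1: concentrated beliefs.} Fix $q\in Q$. By \eqref{e:loss}, Markov's inequality and full support, there are $d_n\to0$ such that the following set $\mathcal A_n(q)$ has positive probability in the $n$th equilibrium for large $n$. It consists of the best-response pairs $(\mu,y)$ with
\[
|y-y^*(q)|<d_n,\qquad K_n\int\big(y-y^*(q')\big)^2\mu(dq')<d_n,
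\]
and with $\mu$ a point mass in case (i).

Take any $(\mu_n,y_n)\in\mathcal A_n(q)$. Since $y^*$ is strictly increasing, Chebyshev's inequality gives $K_n\,\mu_n(|q'-q|>d)\to0$ for each $d>0$. In case (i) this mass is eventually zero. In both cases distant states contribute $o(1)$ to the expected price. By monotonicity, whenever $z_n\to z$,
\begin{equation}\label{e:squeeze}
\text{all limit points of }\int p_n(z_n-q')\,\mu_n(dq')\text{ lie in }[p^-(z-q),\,p^+(z-q)].
\end{equation}

\emph{Step 2: the limit tariff is efficient.} For all but countably many $q$ we have $p^-=p^+$ at $x^*(q)$. For such $q$, \eqref{e:squeeze} gives
\[
0\le U_n(y_n,\mu_n)\to s:=B(y^*(q))-y^*(q)\,p^-(x^*(q)).
\]
Hence $p^-(x^*(q))<\alpha$, and by monotonicity $p^+<\alpha$ on $\operatorname{int}X$. For $0<z'<z$, optimality of $y_n$ and \eqref{e:squeeze} give
\[
s\ge B(z')-z'p^+(z'-q)\ge B(z')-z'p^-(z-q).
\]
Let $z'\uparrow z$, and note that $B(z)-\alpha z\le0\le s$. It follows that the nondecreasing tariff $p:=\min(p^-,\alpha)$ is efficient.

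By Lemma~\ref{l:ode}, $p$ is continuous on $X$, so $p^-=p^+=p$ on $\operatorname{int}X$. Since $p'\ge0$, \eqref{e:mono} gives $p'>0$ there. From now on $U$ and $V$ refer to $p$.

\emph{Step 3: pooling.} Choose $q_1\ne q_2$ as in Lemma~\ref{l:pool} and put $\bar\mu=(\delta_{q_1}+\delta_{q_2})/2$. By Lemma~\ref{l:merge}, there are $(\mu_n^i,y_n^i)\in\mathcal A_n(q_i)$ and best responses $z_n$ to $\bar\mu_n=(\mu^1_n+\mu^2_n)/2$ that satisfy \eqref{e:merge} for $V_n$. The common floor bounds $z_n$, so we may assume $z_n\to z$.

Let $z^\circ$ be a best response to $\bar\mu$ under $p$. Its mismatches lie in $\operatorname{int}X$ by Lemma~\ref{l:pool}. So \eqref{e:squeeze} and $p\le p^-$ give
\[
U(z,\bar\mu)\ge\limsup U_n(z_n,\bar\mu_n)\ge\lim U_n(z^\circ,\bar\mu_n)=U(z^\circ,\bar\mu).
\]
Thus $z$ is a best response too, and $z-q_i\in\operatorname{int}X$. By \eqref{e:squeeze}, inequality \eqref{e:merge} passes to the limit and gives $\sum_iV(z,q_i)\le\sum_iV(y^*(q_i),q_i)$. This contradicts Lemma~\ref{l:pool}.\qed

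\section{Proof of Proposition~\ref{p:rate}}\label{a:rate}

Write $m=y^*(\bar q)$ and $\bar x=x^*(\bar q)$. Let $\lambda=\beta/(c+\beta)$, the slope of $y^*$.

Part (ii) follows from Proposition~\ref{p:peak}. Indeed $A=c(y_+-y_-)^2/(2y_-)$ and $\Gamma=(c+\beta)(y_+-y_-)^2/2$ are $O(\Delta^2)$, while $\phi'(y_-)/\omega\to0$ and $\phi(y_-)\to f'(\bar x)$.

\subsection*{Upper bound in (i)}

Fix $N$ with $N-1>(N+1)(1-\lambda)^2+2$. Put $x_0=\bar x-3\Delta$, $M=m+N\Delta$ and
\[
p(x)=f'(x_0)+\frac{\beta}{2M}(x-x_0)_+^2 .
\]
This tariff is nondecreasing, exceeds $p_0$ for small $\Delta$, and makes $U$ strictly concave in $y\ge0$.

Write $q=\bar q+\Delta s$ and $y=m+\Delta\zeta$. Let $e\in[-1,1]$ and $v\in[0,1]$ be the posterior mean and variance of $s$, and put $w=\zeta-e+3$. For $|\zeta|<2$ all mismatches exceed $x_0$, and the first-order condition is
\[
3\beta-c\zeta=\frac\beta M\Big[(m+\Delta\zeta)\,w+\frac\Delta2(w^2+v)\Big].
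\]
At $\Delta=0$ its solution is $\zeta=\lambda e$. By the implicit function theorem and compactness, for small $\Delta$ the best response $\zeta$ is smooth in $(e,v,\Delta)$ and equals $\lambda e+O(\Delta)$.

Up to a term affine in $q$, the TSO's payoff is $-\frac{\beta}{2M}(M-y)(x-x_0)^2$. So the TSO minimises the expectation of $H(e,v):=(N-\zeta)(w^2+v)$. At $\Delta=0$ we have $\partial_vH\ge N-1$ and
\[
\tfrac12\partial_e^2H(e,0)=(N-\lambda e)(1-\lambda)^2+2\lambda(1-\lambda)w\le(N+1)(1-\lambda)^2+2 .
\]
Hence $\inf\partial_vH>\frac12\sup\partial^2_eH(\cdot,0)$ for small $\Delta$. Taylor's formula then gives $H(e,v)\ge\int H(s,0)\,d\mu$ for every posterior $\mu$. So truth telling is an equilibrium. In it $y-y^*(q)=O(\Delta^2)$, and therefore $L=O(\Delta^4)$.

\subsection*{Lower bound in (i)}

Suppose that along a sequence $\Delta\to0$ there are truthful equilibria with $L=o(\Delta^4)$. Then $\E|y-y^*(q)|=o(\Delta^2)$. All estimates below are uniform on $Q$. The constants $C$ and $\kappa$ do not depend on $\Delta$ or on the parameter $\theta\in(0,1/6]$, which we fix at the end.

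\emph{Step 1: comparison with an efficient tariff.} The floor bounds $S$ and all best responses. The function $S$ is nondecreasing because $p$ is. If $y$ is a best response at $q$, consuming $(y-t)_+$ at $q-t$ shows that $S(q-t)\ge S(q)-(\alpha-p_0)t$ for $t>0$. So $S$ is uniformly Lipschitz, and \eqref{e:env} gives
\[
\int_Q\big|S-y^*S'-\tfrac c2(y^*)^2\big|\,dq=o(\Delta^3).
\]

Let $\tilde p$ solve \eqref{e:ode} on $X$ with $B(m)-m\tilde p(\bar x)=S(\bar q)$. It is uniformly bounded in $C^2$. Denote its payoffs by $\tilde U,\tilde V$, and put $\tilde S(q)=\tilde U(y^*(q),q)$. Then
\[
\partial_y\tilde U(y^*(q),q)=0,\qquad \tilde S'=y^*\tilde p'(x^*),\qquad \tilde S=y^*\tilde S'+\tfrac c2(y^*)^2 .
\]
Gronwall's inequality, followed by $U(y^*(q),q)\le S(q)$, yields
\begin{equation}\label{e:close}
S=\tilde S+o(\Delta^3)\ \text{ on }Q,\qquad p\ge\tilde p-o(\Delta^3)\ \text{ on }X.
\end{equation}

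Since $S$ is nondecreasing, the mean value theorem gives $q'\in[\bar q+\Delta/2,q_+]$ with $\tilde p'(x^*(q'))\ge-o(\Delta^2)$. By \eqref{e:mono} there is $\kappa>0$ such that
\begin{equation}\label{e:slope}
\tilde p'\ge\kappa\Delta\quad\text{on }X':=\{x:|x-\bar x|\le(1-\lambda)\Delta/4\}.
\end{equation}
In particular $S(\bar q)\ge cm^2/2$.

\emph{Step 2: near-optimal consumptions.} Let $|q-\bar q|\le\Delta/2$. We claim that $S(q)-U(z,q)\le C\theta^2\Delta^2$ implies $|z-y^*(q)|\le C'\theta\Delta$ for small $\Delta$.

Such a $z$ is bounded, and it is bounded away from $0$ because $U(z,q)\le(\alpha-p_0)z$. For $t=\pm\theta\Delta$, the inequality $U(z+t,q+t)\le S(q+t)$ and \eqref{e:close} give
\begin{align*}
U(z,q)&\le\frac{z\,S(q+t)}{z+t}+\frac{czt}2\\
&=S(q)+t\,\big(z-y^*(q)\big)\Big(\frac{\tilde S(q)}{z\,y^*(q)}+\frac c2\Big)+O(t^2)+o(\Delta^3).
\end{align*}
Choosing the sign of $t$ opposite to that of $z-y^*(q)$ proves the claim.

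\emph{Step 3: choosing two states.} Call $(q,y)$ \emph{good} if $y$ is a best response to $\delta_q$ and $|y-y^*(q)|\le\Delta^2$. This event has probability tending to $1$. Fix a good $(q_3,y_3)$ with $q_3\in[\bar q+\theta\Delta,\bar q+2\theta\Delta]$, and put $x_3=y_3-q_3$. We have $U(y_3,q_3)=S(q_3)$ and $\tilde U(y_3,q_3)=\tilde S(q_3)+O(\Delta^4)$. Therefore $p(x_3)=\tilde p(x_3)+o(\Delta^3)$.

For two independent copies of the equilibrium, consider the event
\[
(q_1,y_1)\text{ is good},\qquad q_1\in[\bar q-\theta\Delta,\bar q],\qquad y_1-q_2\in[x_3-\Delta^3,x_3].
\]
The last condition confines $q_2$ to an interval on which
\[
q_2-q_1=(1-\lambda)(q_3-q_1)+O(\Delta^2)\in\big[\tfrac12(1-\lambda)\theta\Delta,\ 3\theta\Delta\big].
\]
This interval lies in $Q$, so the event has positive probability.

On the event, monotonicity gives $p(y_1-q_2)\le p(x_3)=\tilde p(y_1-q_2)+O(\Delta^3)$. Hence
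\[
S(q_2)-U(y_1,q_2)\le\tilde S(q_2)-\tilde U(y_1,q_2)+O(\Delta^3)\le C\theta^2\Delta^2,
\]
while $U(y_1,q_1)=S(q_1)$. Every best response $z$ to $(\delta_{q_1}+\delta_{q_2})/2$ thus has $S(q_i)-U(z,q_i)\le C\theta^2\Delta^2$ for both $i$. By Step 2, we can fix $\theta$ so small that $z-q_i$ and $x^*(q_i)$ lie in $X'$.

\emph{Step 4: the TSO gains.} By \eqref{e:close}, \eqref{e:key} and \eqref{e:slope},
\[
V(z,q_i)\ge\tilde V(y^*(q_i),q_i)+\tfrac12\kappa\Delta\,\big(z-y^*(q_i)\big)^2-o(\Delta^3).
\]
On the other hand,
\[
V(y_i,q_i)=W(y_i,q_i)-S(q_i)\le\tilde V(y^*(q_i),q_i)+o(\Delta^3).
\]
Since $\sum_i(z-y^*(q_i))^2\ge\lambda^2(q_2-q_1)^2/2$, pooling gains at least a positive constant times $\Delta^3$. This contradicts Lemma~\ref{l:merge}(ii).\qed

\end{document}
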